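# Basis Selection Without Local Minima: The Exact Threshold Over All Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cost function for basis selection can fail in two ways: its global minimum can miss the sparsest solution, or it can have other local minima. In this paper, we determine when both failures can be avoided. We consider Gaussian dictionaries and allow any lower semicontinuous function of the weights and the residual norm that is nondecreasing in the latter. No convexity, separability, smoothness, or computability is assumed. For $k$ nonzero weights out of $M\gg k$, the threshold is $2K\log(M/k)$ measurements, where the effective diversity $K\le k$ is an explicit function of the weight magnitudes, assumed comparable to $k$. Below the threshold, every such cost function fails with overwhelming probability. Above it, an explicit one succeeds. Thus, for equal magnitudes, no penalty improves asymptotically on Basis Pursuit without creating local minima. For uniformly distributed magnitudes, the best possible improvement is a factor of three. We prove the same lower bound for dictionary-dependent criteria such as sparse Bayesian learning, as well as an entropy bound for arbitrary signal models.**

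***Index Terms*—Basis selection, local minima, nonconvex penalties, phase transitions, sparse Bayesian learning.**

## I. Introduction

Many sparse representation methods work by descending a cost function, and much of the subject concerns how that function should be chosen. In the noiseless problem, we observe

$$t=\Phi w_0, \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ is a dictionary with $N<M$, and $w_0$ has $k$ nonzero entries. For a generic dictionary, $N=2k$ measurements determine $w_0$.

Wipf and Rao [1] separated the failures of a cost function into *structural errors*, where the global minimum is wrong, and *convergence errors*, where descent ends at an inferior local minimum. Basis Pursuit [2] makes only the first kind, and FOCUSS [3] in its $\ell_0$ limit makes only the second. They proposed sparse Bayesian learning (SBL) [4] as a way to remove the first kind while reducing the second.

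This raises the question of whether some better cost function could remove both. In [1], the remaining local minima are attributed to the NP-hardness of the problem [5] (see also [6]). However, worst-case hardness says nothing about random dictionaries, nor about the number of measurements at which local minima become unavoidable. We find this number without any complexity assumption.

### A. Current Results on Local Minima

For Gaussian dictionaries with $k$ and $M/k$ large, the Basis Pursuit threshold is $N\sim2k\log(M/k)$ [7], [8]. Celentano and Montanari [9] established a performance barrier for all *convex* penalties.

For nonconvex costs, the closest work is that of Gamarnik and Zadik [10]. They showed that least squares over binary $k$-sparse vectors has an overlap gap, and hence local minima, when $N$ is below a small multiple of $k\log M$. Related bottlenecks for Markov chains appear in [11]. These results concern one particular cost function. Other lower bounds concern low-degree polynomials [12] or first-order iterations [13]. We know of no previous bound, beyond identifiability, that covers all nonconvex penalties.

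On the positive side, certain nonconvex penalties have only harmless local minima once $N$ exceeds a large multiple of $k\log M$ [14]. Unequal magnitudes are known to help both SBL [15] and sequential detection [16]. A ratio similar to our effective diversity appears in [16].

### B. Landscapes versus Algorithms

Our lower bounds show that traps exist. They do not show that a particular initialization falls into one, and they are not bounds on running time. Indeed, lattice reduction can recover discrete weights from a single exact measurement [17]. What we exclude is any guarantee that rests on the absence of spurious local minima.

### C. Organization of Paper

Section II defines the model. Section III proves the lower bound for all penalties, and Section IV gives a cost function that attains it. Section V treats dictionary-dependent criteria, including SBL.

## II. Cost Functions and Their Errors

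### A. Signal Model

Fix nonzero numbers $x_1,\dots,x_k$ with $|x_1|\ge\dots\ge|x_k|$. We call $1,\dots,k$ *labels*. Let $\pi$ be a uniformly random injection from the labels to $\{1,\dots,M\}$. The vector $w_0$ has entry $x_i$ at position $\pi(i)$ and zeros elsewhere. The entries of $\Phi$ are independent standard Gaussians, independent of $\pi$.

Define

$$K\triangleq\max_j\frac{\sum_{i\ge j}x_i^2}{x_j^2},\qquad h\triangleq\log\frac Mk,\qquad H\triangleq Kh. \tag{2}$$

We call $K$ the *effective diversity*. It satisfies $1\le K\le k$, with $K=k$ for equal magnitudes, and

$$\sum_{|x_i|\le s}x_i^2\le Ks^2\quad\text{for all }s>0. \tag{3}$$

Fix a maximizing $j$ in (2). We call $\mathcal T=\{j,\dots,k\}$ the *tail* and write $\varrho=\|x_{\mathcal T}\|$. Unmarked norms are Euclidean.

### B. Cost Function Formulation

A function $F:\mathbb R^M\times[0,\infty)\to[-\infty,+\infty]$ is *admissible* if it is lower semicontinuous, is nondecreasing in its second argument, and satisfies $F(w,0)<+\infty$ for all $w$. It may depend on $x_1,\dots,x_k$, but not on $\pi$ or $\Phi$. Its cost function is

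$$L(w)=F(w,\|t-\Phi w\|). \tag{4}$$

For any lower semicontinuous penalty $g<+\infty$, this includes both $\lambda\|t-\Phi w\|^2+g(w)$ and the minimization of $g(w)$ subject to $\Phi w=t$. Examples are the $\ell_p$ measures for $p\ge0$, logarithmic and nonseparable penalties, and learned regularizers.

A *local minimum* is a point $w$ with $L(w)<+\infty$ such that $L\ge L(w)$ in a neighborhood of $w$.

*Definition 1:* Let $B$ be a closed ball centered at $w_0$. The cost $L$ is *benign for $B$* if

1) every local minimum lies in $B$, and
2) every connected component of every sublevel set $\{L\le c\}$, $c\in\mathbb R$, meets $B$.

It is *error-free* if it is benign for $B=\{w_0\}$.

The second condition serves only to exclude valleys that run off to infinity. If the sublevel sets are bounded, it follows from the first. To see this, note that a component missing $B$ lies in a relatively open and closed subset of the compact sublevel set that also misses $B$. A minimizer of $L$ on that subset is a local minimum.

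Some restriction such as (4) on the use of the data is necessary. Suppose $N\ge2k$. Set $L(w)=1-s$ if $w$ is $k$-sparse and $\Phi w=st$ with $s\in[0,1]$, and set $L(w)=1+\|w\|$ otherwise. This cost is error-free, but finding its descent direction at the origin is the original problem.

## III. Analysis of Local Minima

The idea is as follows. A benign cost has a low-lying connected set that leads from far away to a neighborhood of $w_0$. One additional linear equation can cut this set, and minimizing the cost with that equation included then locates part of the support. We choose the equation so that, once it is mixed with the original ones, the enlarged system carries too little information for any estimator to do this.[^1]

[^1]: The probability of being benign is understood as an outer probability. The proofs bound it by that of a Borel event. Minimizers of lower semicontinuous functions over compact sets are chosen measurably.

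### A. One Additional Measurement

*Lemma 1:* Let $L$ be benign for $B$, and let $R\supset B$ be bounded and open. Then there exist $w_1\in\partial R$ and $w_2\in B$ with the following property. For every affine function $\ell$ with $\ell(w_1)<0<\ell(w_2)$, the function

$$\tilde L(w)=F\Big(w,\sqrt{\|t-\Phi w\|^2+\ell(w)^2}\Big)$$

satisfies

$$\inf_{w\in R}\tilde L(w)<\inf_{w\notin R}\tilde L(w). \tag{5}$$

*Proof:* Let $w_1$ minimize $L$ on the compact set $\partial R$, and put $c=L(w_1)$. A sublevel component containing a point outside $R$ meets $B$, so it meets $\partial R$. Hence $L\ge c$ outside $R$. The solution set of $\Phi w=t$ is unbounded, and $L<+\infty$ on it, so $c<+\infty$.

Since $w_1$ is not a local minimum, there are points $v_j\to w_1$ with $L(v_j)<c$. Each is joined to some $v_j'\in B$ by a connected set on which $L<c$. Along a subsequence, $v_j'\to w_2\in B$.

For large $j$, we have $\ell(v_j)<0<\ell(v_j')$, so the connected set contains a zero of $\ell$. At that point, $\tilde L=L<c$. Outside $R$, we have $\tilde L\ge L\ge c$. ■

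We now construct $\ell$. Write $w_0=p+d$, where $p$ and $d$ have disjoint supports and $D\triangleq\|d\|^2>0$. For $0<\alpha<2$, set

$$\sigma^2=\frac{D}{\alpha(2-\alpha)}\ \ge D.$$

Independently of everything else, draw $r\sim\mathcal N(0,\sigma^2I_{N+1})$ and $a\sim\mathcal N(0,I_M)$. Let the columns of $Q=Q(r)$ be an orthonormal basis of $r^\perp$. Define

$$\Psi=Q\Phi+\frac{r}{\|r\|}a^T-\frac{\alpha}{D}\,r d^T,\qquad y=\Psi w_0+r. \tag{6}$$

*Lemma 2:* The following statements hold.

1) For all $w$, we have $\|y-\Psi w\|^2=\|t-\Phi w\|^2+\ell(w)^2$, where

$$\ell(w)=\|r\|\Big(1+\frac\alpha D d^T(w-w_0)\Big)-a^T(w-w_0).$$

2) We have

$$\Psi=\Psi_0+\frac\alpha D\,\xi d^T,\qquad y=\Psi p+\xi=\Psi_0p+\xi, \tag{7}$$

where, given $(p,d)$, the matrix $\Psi_0$ is standard Gaussian and $\xi\sim\mathcal N(0,\sigma^2I_{N+1})$ is independent of it.

3) Define

$$\omega(w)=\frac{\sigma\,\big(1+\alpha d^T(w-w_0)/D\big)}{\|w-w_0\|},\qquad\omega(w_0)=+\infty.$$

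If $u>0$, $\omega(w_1)\le u$, and $\omega(w_2)\ge2u$, then

$$\mathrm P_{r,a}\big[\ell(w_1)<0<\ell(w_2)\big]\ge\frac u2\,(1+4u^2)^{-(N+2)/2}. \tag{8}$$

*Proof:* Part 1 follows from the orthogonal decomposition

$$y-\Psi w=Q(t-\Phi w)+\ell(w)\,r/\|r\|.$$

For part 2, the matrix $W=Q\Phi+ra^T/\|r\|$ is standard Gaussian given $r$, so it is independent of $r$. Put

$$\xi=\Psi d+r=Wd+(1-\alpha)r,$$

and define $\Psi_0$ by the first identity in (7). The second identity then holds because $d^Tp=0$. The matrix $\Psi_0$ agrees with $W$ on $d^\perp$, and

$$\Psi_0d=(1-\alpha)Wd-\alpha(2-\alpha)r.$$

The coordinates of $\xi$ have variance $D+(1-\alpha)^2\sigma^2=\sigma^2$. Those of $\Psi_0d$ have variance $(1-\alpha)^2D+\alpha(2-\alpha)D=D$. Their covariance is $(1-\alpha)D-(1-\alpha)D=0$. Both vectors are independent of the restriction of $W$ to $d^\perp$, which proves the claim.

For part 3 and $w\ne w_0$, let

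$$X_w=\frac{\sigma\, a^T(w-w_0)}{\|r\|\,\|w-w_0\|}.$$

Then $\ell(w)$ has the sign of $\omega(w)-X_w$. Every $X_w$ has the same density $c_N(1+s^2)^{-(N+2)/2}$, where $c_N\ge1/2$. The probability in (8) is therefore at least $\mathrm P[X>u]-\mathrm P[X\ge2u]$ for $X$ with this density. This also holds if $w_2=w_0$, since $\ell(w_0)>0$. Integrating over $(u,2u)$ gives (8). ■

In (7), the component $d$ has disappeared from $y$. It remains only as a shift in the means of its columns. We next show that such shifts are nearly invisible.

### B. Information Bounds

Let $0<\tau\le1/10$. If a law $\mathrm P$ has density $\Lambda$ with respect to a law $\mathrm P_0$, Hölder's inequality gives, for any event $E$,

$$\mathrm P[E]\le\big(\mathrm E_{\mathrm P}\Lambda^\tau\big)^{1/(1+\tau)}\,\mathrm P_0[E]^{\tau/(1+\tau)}. \tag{9}$$

The next two lemmas use the fractional-moment methods of Arimoto [18] and Gallager [19].

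Suppose $m\le k$ labels are placed by a uniform injection $\pi$ among $M'\ge M/2$ positions. The labels have fixed strengths $z_i$ satisfying

$$z_i^2\le2(1-3\tau)h. \tag{10}$$

In the *mean model*, we observe a standard Gaussian vector in $\mathbb R^{M'}$ with $z_i$ added at position $\pi(i)$. In the *regression model*, we observe an $n\times M'$ standard Gaussian matrix with columns $g_j$, together with $n^{-1/2}\sum_iz_ig_{\pi(i)}$ plus independent standard Gaussian noise.

*Lemma 3:* In either model, consider any list of at most $ke^{\tau h}/2$ positions computed from the observation and independent randomness. The list contains all $m$ occupied positions with probability at most $e^{-\tau^2mh}$.

*Proof:* Apply (9) to the joint law of $\pi$ and the observation. In the mean model, let $\mathrm P_0$ omit the shifts. Then $\mathrm E_{\mathrm P}\Lambda^\tau=e^{\tau(1+\tau)\|z\|^2/2}$.

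In the regression model, put $s=\|z\|^2/n$, and let $\mathrm P_0$ make the response an independent $\mathcal N(0,(1+s)I)$ vector. Each row contributes a factor $\sqrt{1+s}\,e^{(Y^2-X^2)/2}$ to $\Lambda$. Here $X$ is the noise and $Y$ is the standardized response, and their squared correlation is $1/(1+s)$. The $\tau$th moment of this factor is

$$(1+s)^{\tau/2}\Big(1-\frac{\tau^2s}{1+s}\Big)^{-1/2}\le(1+s)^{\tau/2}(1+\tau^2s)^{1/2}\le e^{\tau(1+\tau)s/2}.$$

Thus $\mathrm E_{\mathrm P}\Lambda^\tau\le e^{\tau(1+\tau)\|z\|^2/2}$ in both models.

Under $\mathrm P_0$, the list is independent of $\pi$, so it succeeds with probability at most $e^{-(1-\tau)mh}$. By (9) and (10), the required probability is at most

$$\exp\Big(\tau mh\Big[1-3\tau-\frac{1-\tau}{1+\tau}\Big]\Big)\le e^{-\tau^2mh}.\qquad■$$

*Lemma 4:* In the mean model, let $\Lambda$ be the density of the observation $Y$, averaged over $\pi$, with respect to the standard Gaussian law. Then $\mathrm E\Lambda^\tau\le6^k$, where the expectation is under the mean model.

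*Proof:* With $\pi'$ an independent uniform injection,

$$\Lambda=\mathrm E_{\pi'}\prod_i\exp\big(z_iY_{\pi'(i)}-z_i^2/2\big).$$

Condition on $\pi$, and let $T$ be its image. Split the average according to the set $A$ of labels that $\pi'$ sends into $T$ and their image $A'\subset T$.

The probability that $\pi'(A)=A'$ is at most $(k/M')^{|A|}\le(2e^{-h})^{|A|}$. Also, $zY_j-z^2/2\le Y_j^2/2$ for every $z$. Hence

$$\Lambda\le\sum_{A,A'}X_{A,A'}\prod_{j\in A'}2e^{-h}e^{Y_j^2/2},$$

where $X_{A,A'}\ge0$ depends only on coordinates outside $T$ and has mean at most one.

Raise this to the power $\tau$, use subadditivity, and note that $\mathrm EX_{A,A'}^\tau\le1$. A coordinate $j\in T$ with shift $z$ contributes

$$2^\tau e^{-\tau h}(1-\tau)^{-1/2}\exp\Big(\frac{\tau z^2}{2(1-\tau)}\Big)\le2.$$

Summing over $A$ and $A'$ gives at most $2^k3^k$. ■

### C. Measurement Bound

We can now prove the main result.

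*Theorem 1:* For every $\varepsilon\in(0,1)$, there is a constant $C$ with the following property. Suppose $H\ge Ck$ and

$$N\le(2-\varepsilon)\,K\log(M/k). \tag{11}$$

Then, for every admissible $F$, the probability that $L$ is benign for the ball of radius $\varrho/2$ about $w_0$ is at most $e^{-H/C}$.

In particular, if $L$ has bounded sublevel sets, then with probability at least $1-e^{-H/C}$ it has a local minimum at distance greater than $\varrho/2$ from $w_0$.

*Proof:* Set $\tau=\varepsilon/20$ and $\Delta=256/\tau^4$. We take $C$ large in terms of $\varepsilon$. Since $K\le k$, the hypothesis gives $h\ge C$. We may therefore assume $M\ge2k$ and $N+2\le2(1-9\tau)H$.

As is common in converse proofs [20], we reveal the positions of the labels outside the tail. After translating and rescaling the arguments of $F$, we may assume that $w_0$ consists of the tail alone and has unit norm. Then $x_i^2\le1/K$ for $i\in\mathcal T$, and $B$ has radius $1/2$.

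Define

$$U(w)=\{i\in\mathcal T:\ w_{\pi(i)}/x_i>\tau\},$$

$$R=\{w:\ \|w-w_0\|<\Delta,\ \ \|x_{U(w)}\|^2>\tau\}.$$

The set $R$ is bounded and open. It contains $B$, since for $w\in B$ the labels outside $U(w)$ have total squared magnitude at most $1/(4(1-\tau)^2)<1-\tau$.

We use the following instances of (6), which we call *experiments*.

- For each $U\subset\mathcal T$ with $\|x_U\|^2\le\tau$, let $p$ be the part of $w_0$ with labels in $U$, and take $\alpha=1/(1-\tau)$.
- In one further experiment, take $U=\emptyset$, $p=0$, and $\alpha=1/\Delta$.

There are at most $2^k$ experiments, and $D\ge1-\tau$ in each. An experiment *succeeds* if $\tilde L(w)=F(w,\|y-\Psi w\|)$ satisfies (5).

*Step 1: If $L$ is benign, some experiment has a substantial chance of success.* Fix $(\pi,\Phi)$ for which $L$ is benign. Take $w_1,w_2$ from Lemma 1, and let $u=2/\sqrt\Delta$. In every experiment,

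$$\omega(w_2)\ge\sigma\big(2-\alpha/\sqrt D\big)\ge2\sqrt D-\alpha\ge\tfrac12\ge2u.$$

Since $w_1\in\partial R$, there are two cases.

If $\|x_{U(w_1)}\|^2\le\tau$, use the first type of experiment with $U=U(w_1)$. Then $d^Tw_1\le\tau D$ and $d^Tw_0=D$, so $\omega(w_1)\le0$.

Otherwise, $\|w_1-w_0\|=\Delta$, and we use the last experiment. There $\sigma^2\le\Delta$, so $\omega(w_1)\le2\sigma/\Delta\le u$.

In both cases, Lemmas 1 and 2 show that the chosen experiment succeeds with conditional probability at least $\Delta^{-1/2}e^{-16H/\Delta}$. Averaging over $(\pi,\Phi)$ gives

$$\mathrm P[L\text{ benign}]\le\sqrt\Delta\,e^{\tau^4H/16}\sum_{\text{experiments}}\mathrm P[\text{success}]. \tag{12}$$

*Step 2: Success locates part of the support.* Fix an experiment. Let $\hat w$ minimize $\tilde L$ over the closed ball of radius $\Delta+1$ about the origin, which contains $R$. Form the list

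$$\mathcal L=\{j:\ \hat w_j^2>\tau^3/(2k)\}.$$

This list is a function of $(\Psi,y)$. Its size is at most $2k(\Delta+1)^2/\tau^3\le ke^{\tau h}/2$.

On success, $\hat w\in R$. Discard from $U(\hat w)$ the labels with $x_i^2<\tau/(2k)$. The remaining labels have total squared magnitude greater than $\tau/2$, so there are more than $\tau K/2$ of them. Their positions all belong to $\mathcal L$.

Consequently, $\pi(V)\subset\mathcal L$ for some $V\subset\mathcal T$ with $|V|\ge\tau K/4$ that is either disjoint from $U$ or contained in $U$.

*Step 3: This is unlikely.* Let $\mathcal E$ be the event $\|\xi\|^2/\sigma^2\le2(1-6\tau)H$. The bound $\mathrm P[\chi_n^2\ge n+2\sqrt{ns}+2s]\le e^{-s}$ [21] gives $\mathrm P[\mathcal E^c]\le e^{-\tau^2H}$.

Given $\xi$, equation (7) shows that $\Psi^T\xi/\|\xi\|$ is a standard Gaussian vector with shifts $z_i=\alpha\|\xi\|x_i/D$ at the positions of the labels in $\mathcal T\setminus U$. On $\mathcal E$,

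$$z_i^2=\frac{\alpha}{2-\alpha}\,\frac{\|\xi\|^2}{\sigma^2}\,\frac{x_i^2}{D}\le\frac{2(1-6\tau)h}{(1-2\tau)(1-\tau)}\le2(1-3\tau)h.$$

Fix $V$ as in Step 2, and let $E_V$ be the event $\pi(V)\subset\mathcal L$.

First suppose $V\cap U=\emptyset$. Condition on $\xi$ and on the positions of all labels outside $V$. On the remaining positions, $\Psi^T\xi/\|\xi\|$ follows the mean model. The rest of the data is independent of this vector and of the positions of $V$. Lemma 3 gives

$$\mathrm P[E_V\cap\mathcal E]\le e^{-\tau^3H/4}.$$

Now suppose $V\subset U$. Let $\mathrm P_0$ be the law obtained by replacing $\Psi$ with $\Psi_0$. Given $\xi$ in $\mathcal E$ and the positions of $U$, the density of the data with respect to $\mathrm P_0$ is the one in Lemma 4. By (9) and Jensen's inequality,

$$\mathrm P[E_V\cap\mathcal E]\le6^k\,\mathrm P_0[E_V]^{\tau/(1+\tau)}.$$

Under $\mathrm P_0$, condition on the positions of $U\setminus V$ and subtract their contribution from $y$. This leaves the regression model with squared strengths $(N+1)x_i^2/\sigma^2$, which satisfy (10). Lemma 3 gives $\mathrm P_0[E_V]\le e^{-\tau^3H/4}$.

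In both cases, $\mathrm P[E_V\cap\mathcal E]\le6^ke^{-\tau^4H/8}$. Summing over $V$ and substituting in (12), we obtain

$$\mathrm P[L\text{ benign}]\le\sqrt\Delta\,e^{\tau^4H/16}\,2^k\big(e^{-\tau^2H}+12^ke^{-\tau^4H/8}\big).$$

Since $H\ge Ck$, this is at most $e^{-H/C}$ for large $C$. ■

One spurious minimum is all that can be guaranteed in this generality. Let $g(w)=-1$ on $k$-sparse vectors and $g(w)=\|w\|_1$ elsewhere, and impose $\Phi w=t$. For $N\ge2k$, the only local minima are $w_0$ and the Basis Pursuit solution.

### D. Arbitrary Signal Models

Lemmas 1 and 2 do not use sparsity. If we give up the sharp constant, they yield a bound for every signal model and all $N<M$.

*Theorem 2:* Let $w_0$ be any random unit vector independent of $\Phi$, and let

$$q=\sup_v\mathrm P\big[\|w_0-v\|<1/2\big].$$

For every fixed admissible $F$, the probability that $L$ is benign for the ball of radius $1/8$ about $w_0$ is at most $9^{N+2}q^{1/3}$.

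*Proof:* Let $R$ be the open ball of radius $1/2$ about $w_0$, and take $p=0$ and $\alpha=1$. Then $\omega(w_1)\le3$ and $\omega(w_2)\ge7$. By (8) with $u=3$, inequality (5) holds with conditional probability at least $37^{-(N+2)/2}$ on every benign instance. When it holds, a minimizer of $\tilde L$ over $\{\|w\|\le2\}$ lies within $1/2$ of $w_0$.

This minimizer is a function of $y=\xi$ and $\Psi=\Psi_0+\xi w_0^T$. Given $\xi$, apply (9) with exponent $\tau=1/2$, taking $\mathrm P_0$ to omit the shift. The minimizer lies within $1/2$ of $w_0$ with conditional probability at most $e^{\|\xi\|^2/4}q^{1/3}$. The result follows because $\mathrm Ee^{\|\xi\|^2/4}=2^{(N+1)/2}$ and $\sqrt{74}<9$. ■

Suppose a signal class contains $P$ unit vectors at mutual distance at least one. If a cost function is benign for each of them with probability $1/2$, then $N\ge(\log P)/7-3$. For example, dense sign vectors require a number of measurements proportional to $M$, although one measurement identifies them.

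## IV. Attaining the Bound

### A. An Error-Free Cost Function

Fix $\varepsilon\in(0,1)$, and set $\theta=2/(2+\varepsilon)$ and $\beta=\theta^{1/5}$. We use the minimax concave penalty [22] and its envelope,

$$f(s)=\begin{cases}2|s|-\beta s^2,&|s|\le1/\beta\\ 1/\beta,&|s|>1/\beta,\end{cases}\qquad\psi(x)=\min_s\big[(s-x)^2+f(s)\big].$$

For a small constant $\eta>0$, let $b(\lambda)$ be any continuous function on $(0,\infty)$ that is constant near zero and satisfies

$$\eta k\le b(\lambda)-\sum_i\psi(x_i/\lambda)\le2\eta k. \tag{13}$$

Define

$$F(w,\rho)=\inf\Big\{\lambda>0:\ \frac{\rho^2}{N\lambda^2}+\sum_jf(w_j/\lambda)\le b(\lambda)\Big\}. \tag{14}$$

The cost of $w$ is thus the smallest regularization level at which $w$ is nearly optimal. This turns the idea of following a regularization path [23] into a single cost function.

*Theorem 3:* For every $\varepsilon\in(0,1)$, there exist $\eta>0$ and $C$ such that (14) is admissible and the following holds. If $k\ge C$, $M\ge Ck$, $K\ge\varepsilon k$, and

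$$N\ge(2+\varepsilon)\,K\log(M/k),$$

then $L$ is error-free with probability at least $1-e^{-N/C}$.

*Proof:* See the Appendix. ■

### B. Comparative Analysis of Bound

Let $k\to\infty$ and $M/k\to\infty$, with $K/k$ bounded away from zero. Theorems 1 and 3 show that $2K\log(M/k)$ is the exact first-order threshold for the existence of an error-free cost function.

Suppose the nonzero weights are independent copies of a nonzero random variable $X$. By the Glivenko–Cantelli theorem,

$$\frac Kk\to\sup_{s>0}\frac{\mathrm E\big[X^2\mathbf 1(|X|\le s)\big]}{s^2}.$$

Since $\psi$ is bounded and monotone in $|x|$, the same theorem shows that $b$ can be chosen from $k$ and the law of $X$ alone, with (13) holding with probability tending to one. Table I gives three examples.

TABLE I
THRESHOLDS IN UNITS OF $k\log(M/k)$

| Nonzero weights | Basis Pursuit | Best error-free cost function |
|---|---|---|
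| Equal magnitudes | $2$ | $2$ |
| Uniform on $[-1,1]$ | $2$ | $2/3$ |
| Gaussian | $2$ | $\approx0.43$ |

## V. Dictionary-Dependent Cost Functions

The SBL cost is not of the form (4), because its determinant term depends on $\Phi$. It has two other relevant properties. Its local minima are attained with at most $N$ basis vectors [1, Th. 2], and its value depends only on $t$ and the basis vectors in use.

We therefore consider an arbitrary measurable criterion

$$G(S)=G(S,\Phi_S,t)\in[-\infty,+\infty]$$

on supports $S$ of size at most $N$. For SBL, $G(S)$ is the infimum of the cost over hyperparameters supported on $S$.

*Theorem 4:* For every $\varepsilon\in(0,1)$, there is a constant $C$ such that the following holds whenever $H\ge Ck$ and (11) is satisfied. For every $G$, with probability at least $1-e^{-H/C}$, there is a support $S_*$ that omits at least $K/2$ of the generating basis vectors and satisfies

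$$G(S_*)\le G(S)\quad\text{whenever }|S|\le N\text{ and }|S\setminus S_*|\le\varepsilon K/40.$$

*Proof:* Let $\tau=\varepsilon/20$, and scale the tail to unit norm. For a support $S$, write $U_S=\{i\in\mathcal T:\pi(i)\in S\}$. Following the constrained-overlap idea of [10], let $S_*$ minimize $G$ subject to $\|x_{U_S}\|^2\le\tau$. Break ties by a fixed ordering of supports.

Fix $U\subset\mathcal T$ with $\tau/2<\|x_U\|^2\le\tau$, and condition on the positions of all labels outside $U$. If $U_{S_*}=U$, then $S_*$ is also the minimizer over all supports that avoid $\pi(\mathcal T\setminus U)$.

The latter minimizer is computed without seeing the columns at those positions. Their contribution to $t$ is independent Gaussian noise of variance at least $1-\tau$. The contribution of the labels outside $\mathcal T$ is known and can be subtracted. We are therefore in the regression model, with squared strengths at most $N/((1-\tau)K)$, which satisfy (10).

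This minimizer is a list of size at most $N\le2kh\le ke^{\tau h}/2$, and $|U|\ge\tau K/2$. Lemma 3 gives $\mathrm P[U_{S_*}=U]\le e^{-\tau^3H/2}$.

By a union bound, $\|x_{U_{S_*}}\|^2\le\tau/2$ except with probability $2^ke^{-\tau^3H/2}\le e^{-H/C}$. Each tail label has $x_i^2\le1/K$. Hence $S_*$ omits at least $K/2$ of them, and every support with at most $\tau K/2$ new columns still satisfies the constraint defining $S_*$. ■

Sequential SBL methods [24], [25] change one basis vector at a time. The support $S_*$ cannot be improved even by inserting $\varepsilon K/40$ vectors at once, deleting any number, and reoptimizing.

## VI. Conclusions

We have shown that structural and convergence errors can both be eliminated above $2K\log(M/k)$ Gaussian measurements, and that below this number no penalty eliminates both. Equal magnitudes are the worst case, and there Basis Pursuit is asymptotically optimal among all penalties without spurious local minima. Criteria that depend on the selected basis vectors, as SBL does, face the same lower bound.

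The sharp constant requires $M/k$ to be large. When $k$, $N$, and $M$ are proportional, Theorem 2 still applies, but the exact threshold remains open. We have also not studied how quickly (14) can be minimized.

## Appendix
## Proof of Theorem 3

*Admissibility.* The inequality in (14) holds for large $\lambda$, so $F$ is finite. It is clearly nondecreasing in $\rho$.

For lower semicontinuity, suppose the inequality holds at points $(w^{(n)},\rho_n,\lambda_n)\to(w,\rho,\lambda)$. If $\lambda>0$, continuity gives $F(w,\rho)\le\lambda$. If $\lambda=0$, then $\rho=0$ and $\|w\|_0/\beta\le b(0^+)$. The inequality then holds at $(w,0)$ for all small $\lambda$, so $F(w,0)=0$.

*Properties of the dictionary.* Let $A=\Phi/\sqrt N$, and let $T$ be the support of $w_0$. We choose small constants $\zeta$, then $\eta$, and set $\delta=\eta/8$. Finally, we choose $C$ large. Since $N\ge2\varepsilon kh$, this makes $k/N$ as small as needed.

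Put $m=\lceil\zeta k\rceil$. With probability at least $1-e^{-N/C}$, the following properties hold.

(P1) If $|S\setminus T|\le2m$, the eigenvalues of $A_S^TA_S$ lie in $[\sqrt\beta,1/\beta]$.

(P2) For every $z$ supported on $T$ and every $S$ disjoint from $T$ with $|S|\le3k$,

$$\|Az\|^2\le(1+\delta)\|z\|^2,\qquad\operatorname{dist}(Az,\operatorname{span}A_S)^2\ge(1-\delta)e^{-\theta|S|/K}\|z\|^2.$$

To verify them, recall that the singular values of $j$ fixed columns of $A$ lie within $\sqrt{j/N}+s$ of one, except with probability $2e^{-Ns^2/2}$ [26]. Also, $\binom Mj\le e^{jh+k}$.

Thus (P1) fails for a fixed $S\supset T$ with probability at most $2e^{-cN}$, where $c$ depends only on $\beta$. It suffices to consider the maximal such sets, of which there are at most $e^{2mh+k}\le e^{2\zeta N/\varepsilon+k}$. This proves (P1) for small $\zeta$. The same bound shows that $A_T$ is an isometry up to any fixed relative error.

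For the distance bound, condition on $A_T$, and fix a unit vector in its range and a set $S$ of size $j\le3k$. The squared distance is distributed as $X/(X+Y)$, where $X\sim\chi^2_{N-j}$ and $Y\sim\chi_j^2$ are independent. For $q,s\in(0,1)$, Markov's inequality applied to $\exp(s[Y-(q^{-1}-1)X]/2)$ gives

$$\mathrm P\Big[\frac X{X+Y}\le q\Big]\le(1-s)^{-j/2}\big(1+s(q^{-1}-1)\big)^{-(N-j)/2}\le(1-s)^{-j/2}q^{s(N-j)/2}.$$

Take $q=\exp(-\theta j/K-\delta/4)$. We have $\theta j/K\le3/\varepsilon$ and $\theta N/(2K)\ge h$. For $s$ close to one and $C$ large, the probability is therefore at most $e^{-jh-\delta N/16}$.

Since $q$ is bounded below by a constant and distance is $1$-Lipschitz, it suffices to consider a net of constant mesh on the unit sphere of the range of $A_T$. Such a net has $e^{O(k)}$ points. A union bound over the net and over $S$ proves (P2).

*Reduction to one regularization level.* Assume (P1) and (P2). Let $J_\lambda(w)$ be the left side of the inequality in (14), with $\rho=\|t-\Phi w\|$. We will show that, for every $\lambda>0$, the inequality $J_\lambda(w)\le b(\lambda)$ implies that

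(a) $\|w-w_0\|\le5\lambda\sqrt k$, and

(b) there are points $w'$ arbitrarily close to $w$ with $J_\lambda(w')<b(\lambda)$.

This suffices. By (a), the sublevel sets of $L$ are bounded, and $L$ can vanish only at $w_0$. If $L(w)=\lambda>0$, then $J_\lambda(w)\le b(\lambda)$. The strict inequality in (b) persists at a slightly smaller $\lambda$, so $L(w')<L(w)$. Thus $w_0$ is the only local minimum.

Properties (P1), (P2), and (3) are invariant under rescaling of the weights. We may therefore take $\lambda=1$ and write $J$ and $b$.

*A scalar inequality.* For $\nu\ge1$, define

$$\Gamma(\nu)=\sum_i\min_s\big[(s-x_i)^2/\nu+f(s)\big].$$

Comparison with $s=0$ shows that every minimizer satisfies $|s-x_i|\le|x_i|$. If $|x_i|>\sqrt\nu/\beta$, the minimizer is $s=x_i$. Indeed, $f$ is constant for $|s|\ge1/\beta$, while for $|s|<1/\beta$,

$$(s-x_i)^2/\nu>(1/\beta-|s|)^2\ge1/\beta-f(s).$$

By (3), the minimizers $s_i$ therefore satisfy

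$$\sum_i(s_i-x_i)^2\le K\nu/\beta^2. \tag{15}$$

As a function of $1/\nu$, $\Gamma$ is concave, and its derivative equals the left side of (15) almost everywhere. Integrating gives

$$\Gamma(\nu)+K\beta^{-2}\log\nu\ge\Gamma(1). \tag{16}$$

Since $\beta>0.92$ and $\eta$ is small, (13) gives

$$\Gamma(1)+\eta k\le b\le\Gamma(1)+2\eta k\le2k.$$

*Few false basis vectors are used.* Suppose $J(w)\le b$, and put $\mu=\sum_{j\notin T}f(w_j)$. Define

$$f_0(s)=\begin{cases}2\beta|s|-s^2/\beta,&|s|\le\beta^2\\ \beta^3,&|s|>\beta^2.\end{cases}$$

Then $f_0\le\beta f$. Replacing $f$ by $f_0$ outside $T$ therefore lowers $J(w)$ by at least $(1-\beta)\mu$.

We now use the rounding argument of [27]. By (P1), every column of $A$ has squared norm at most $1/\beta$. The modified objective is thus concave in each coordinate $j\notin T$ on $[0,\beta^2]$ and on $[-\beta^2,0]$. One at a time, move the coordinates lying in these intervals to an endpoint without increasing the objective.

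Let $S$ be the resulting support outside $T$. Each of its coordinates costs $\beta^3$, so $|S|\le2k/\beta^3\le3k$. With $\nu=e^{\theta|S|/K}$, property (P2) and (16) give

$$\begin{aligned}J(w)-(1-\beta)\mu&\ge(1-\delta)\frac{\|(w-w_0)_T\|^2}{\nu}+\sum_{j\in T}f(w_j)+\beta^3|S|\\&\ge(1-\delta)\big[\Gamma(\nu)+K\beta^{-2}\log\nu\big]\\&\ge(1-\delta)\Gamma(1).\end{aligned}$$

Consequently,

$$\mu\le\frac{3\eta k}{1-\beta}. \tag{17}$$

*A descent direction.* Let $\bar w$, supported on $T$, consist of the minimizers defining $\Gamma(1)$. By (15) and (P2),

$$\|\bar w-w_0\|^2\le2k,\qquad J(\bar w)\le\Gamma(1)+2\delta k.$$

Put $v=w-\bar w$. Sort its coordinates outside $T$ by decreasing magnitude into blocks of size $m$. Let $v'$ be the restriction of $v$ to $T$ and the first two blocks, and let $v''=v-v'$.

For small $\eta$, (17) gives $\mu\le m$. Since $f(s)\ge\min(|s|,1)$, the entries beyond the first block are smaller than one and have $\ell_1$-norm at most $\mu$. Each block has Euclidean norm at most $m^{-1/2}$ times the $\ell_1$-norm of the preceding block. Together with (P1), this gives

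$$\|v''\|\le\mu/\sqrt m,\qquad\|Av''\|\le2\mu/\sqrt m.$$

It follows that

$$\|Av\|^2\ge\sqrt\beta\,\|Av'\|^2-\frac{\|Av''\|^2}{1-\sqrt\beta}\ge\beta\|v\|^2-\frac{5\mu^2}{(1-\sqrt\beta)\,m}\ge\beta\|v\|^2-\frac{\eta k}2. \tag{18}$$

The last step uses (17), with $\eta$ small in terms of $\beta$ and $\zeta$.

Both $J(w)$ and $J(\bar w)$ are at most $2k$, so $\|Av\|^2\le8k$. By (18), $\|v\|^2\le9k/\beta$. Adding the bound on $\|\bar w-w_0\|$ proves (a).

Finally, $f(s)+\beta s^2$ is convex. By (18), the function

$$s\mapsto J(w-sv)+\eta ks^2/2$$

is therefore convex. At $s=0$, it is at most $b$. At $s=1$, it is at most $\Gamma(1)+3\eta k/4<b$. Hence $J(w-sv)<b$ for all $0<s\le1$, which proves (b). ■
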